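# Minimax regret of weighted products of calibrated density forecasts

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic models of a continuous quantity are commonly merged through a weighted product of their densities, with weights learned from past outcomes. Neyman and Roughgarden (2023) showed that calibration of the models makes such weights learnable online, with regret $O(\sqrt T\log T)$ after $T$ rounds. Their bound is proportional to the number of possible outcomes, so it says nothing about densities. We determine the minimax regret for log-concave forecasts on $\mathbb R^d$, up to logarithmic factors. With at least four experts and weights summing to one, it is $T^{(d+1)/(2d+3)}$. More generally, if the total weight may reach $b\ge1$ and there are at least $b+3$ experts, it is $T^{a/(2a+1)}$. Here $a=d+b$ for log-concave forecasts, and $a=\max(b,d/4)$ for forecasts whose condition number is bounded by any fixed constant above one. For Gaussian forecasts the regret is polylogarithmic. Exponential weights attains all three rates, and the lower bounds hold against IID adversaries.

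## 1 Introduction

Given densities $p_1,\dots,p_m$ for the same unknown quantity, the logarithmic pool with weights $w$ is $p_w\propto\prod_i p_i^{w_i}$ (Genest and Zidek, 1986). Its score $\nabla\log p_w$ is the weighted sum of the individual scores. Unit weights give the product of experts (Hinton, 2002). For Gaussian densities the rule adds weighted precision matrices, as in covariance intersection (Julier and Uhlmann, 1997) and generalized products of Gaussian process experts (Cao and Fleet, 2014). We ask how quickly the weights can be learned.

The difficulty is that one confident and mistaken expert can make the logarithmic loss arbitrarily large. Neyman and Roughgarden (2023) showed that this rules out sublinear regret against an unrestricted adversary. They then required each expert to be calibrated, leaving the dependence between experts adversarial. For $n$ outcomes and weights in the simplex, their mirror descent algorithm has expected regret $O(m^{(3-\alpha)/2}\,n\sqrt T\log T)$ for any $\alpha\in(0,1/2)$. They also proved an $\Omega(\sqrt T)$ lower bound for mirror descent with a constant step size.

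The factor $n$ prevents this result from passing to continuous outcomes, and we know of no published regret bound for this game in that case. We obtain matching rates for the following classes, where $b$ bounds the total weight.

| Forecasts on $\mathbb R^d$ | Regret for $b=1$, up to logarithms | Value of $a$ in $T^{a/(2a+1)}$ for general $b$ |
|---|---|---|
| Gaussian | $1$ | $0$ |
| Condition number at most $\kappa$, for any $\kappa>1$ | $T^{\max\{1/3,\ d/(2d+4)\}}$ | $\max(b,d/4)$ |
| Log-concave | $T^{(d+1)/(2d+3)}$ | $d+b$ |

Every exponent is below $1/2$. No bound is assumed on the means, covariances or likelihood ratios of the forecasts.

## 2 Background on logarithmic pooling with calibrated experts

Let $\mathcal L$ be the class of upper semicontinuous log-concave densities on $\mathbb R^d$. For $\kappa\ge1$, let $\mathcal S_\kappa\subset\mathcal L$ consist of the positive $C^2$ densities such that
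$$\Lambda\preceq-\nabla^2\log p\preceq\kappa\Lambda$$
for some positive definite matrix $\Lambda$, which may depend on $p$. Thus $\mathcal S_1$ is the class of Gaussians.

Fix $b\ge1$ and $m,T\ge2$, and let $\mathcal W=\{w\in\mathbb R_+^m:1\le\sum_iw_i\le b\}$. For $b=1$ this is the simplex. The pool is
$$p_w\propto\mathbf 1_S\prod_ip_i^{w_i},\qquad S=\bigcap_i\{p_i>0\}.$$
Appendix A.5 shows that the convention for zero weights does not affect the results.

We use the protocol of Neyman and Roughgarden, with reports in a class $\mathcal P$. In round $t$:

1. The learner chooses $w_t\in\mathcal W$.
2. Knowing $w_t$ and the past, the adversary chooses a joint law of $(p_1,\dots,p_m,Y)$ on $\mathcal P^m\times\mathbb R^d$. The law must be *calibrated*: for each $i$, the conditional density of $Y$ given $p_i$ is $p_i$.
3. A draw is revealed, and the learner pays $\ell_t(w_t)$, where $\ell_t(w)=-\log p_w(Y)$.

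Exact Bayesian posteriors are calibrated, however much their data overlap. Mixtures of calibrated laws are calibrated. The minimax regret is
$$R_T(\mathcal P)=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \mathbb E\Big[\sum_{t\le T}\ell_t(w_t)-\inf_{w\in\mathcal W}\sum_{t\le T}\ell_t(w)\Big].$$

Our learner is continuous exponential weights (Cover, 1991; Hazan, Agarwal and Kale, 2007). With $\rho_1$ uniform on $\mathcal W$, it plays
$$w_t=\int w\,\rho_t(dw),\qquad \rho_t(dw)\propto\exp\Big(-\eta\sum_{s<t}\ell_s(w)\Big)\rho_1(dw).\tag{1}$$
The usual analyses need losses that are uniformly bounded or uniformly exp-concave. Neither condition holds here.

## 3 Contributions

We first reduce the game to a question about a single round: how much can two pools disagree at the outcome while remaining close in Kullback–Leibler divergence? For $u,w\in\mathcal W$, where $u$ has positive coordinates, set
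$$\Delta=\log\frac{p_u(Y)}{p_w(Y)},\qquad D=\mathrm{KL}(p_u\|p_w),\qquad G=\max_i\log\frac{\|p_i\|_\infty}{p_i(Y)}.$$
Put $g=2\log(2^dmT^2)$ and $K=bg+d$, and define
$$F=(\eta\Delta^2-D)_+\,\mathbf 1\{G\le g,\ |\Delta|\le4K\},\qquad\Psi(\eta)=\sup\mathbb E F.\tag{2}$$
The supremum runs over $u$, $w$ and calibrated laws with reports in $\mathcal P$. The next result is proved in Appendix A.2.

**Proposition 1 (Reduction to one round).** *If $\mathcal P\subset\mathcal L$ and $0<\eta\le1/(8K)$, the expected regret of (1) is at most*
$$\frac{m\log T}{\eta}+T\,\Psi(\eta)+6K.$$

The proof bounds the mixability gap of exponential weights (de Rooij et al., 2014). Allowing an error that depends on $\eta$ is in the spirit of the relaxed central conditions of van Erven et al. (2015). The function $\Psi$ resembles the modulus of continuity of Donoho and Liu (1991), evaluated at a random point. Estimating it gives the upper bounds (proof in Appendix A.3).

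**Proposition 2 (Upper bounds).** *Let $a=d+b$ if $\mathcal P=\mathcal L$, and $a=\max(b,d/4)$ if $\mathcal P=\mathcal S_\kappa$. With $\eta=T^{-a/(2a+1)}/(8K)$, algorithm (1) has expected regret at most*
$$C\,m\,(\log mT)^C\;T^{a/(2a+1)},$$
*where $C$ depends only on $d,b,\kappa$. If $\mathcal P=\mathcal S_1$, then $\eta=c/K^2$ gives expected regret $O(mK^2\log T)$, where $c$ and the implied constant are absolute.*

These exponents cannot be improved (proof in Appendix A.4).

**Proposition 3 (Lower bounds).** *Let $m\ge b+3$, let $\mathcal P$ be $\mathcal L$ or $\mathcal S_\kappa$ with $\kappa>1$, and let $a$ be as in Proposition 2. There is $C=C(m,d,b,\kappa)$ such that, for all sufficiently large $T$,*
$$R_T(\mathcal P)\ge(\log T)^{-C}\;T^{a/(2a+1)}.$$
*The bound holds for randomized learners, against an adversary whose rounds are IID.*

**Remark (shape constraints).** Some restriction on the forecasts is necessary. Take $m=2$ and $b=1$, and split $[0,1]$ into $n$ equal cells. The expert with the smaller weight reports $\frac12+\frac n2\mathbf 1_I$ for a uniformly random cell $I$, and $Y$ is drawn from this report. The other expert reports the uniform density. Both are calibrated. Weight $v$ on the first expert incurs a loss of $-v\log(n+1)\mathbf 1\{Y\in I\}$ plus a term in $[0,\log2]$. The expected regret of a single round is therefore at least $\frac14\log n-\log2$, which is unbounded in $n$.

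**Remark (high dimension).** Since $\Psi(\eta)\le16\eta K^2$, Proposition 1 also gives
$$R_T(\mathcal L)=O\big(K\sqrt{mT\log T}+Km\log T\big)$$
with an absolute constant. This bound is linear in $d$.

**Illustration.** The exponent $d+b$ comes from making rare events coincide. In a fraction $\delta$ of the rounds, two experts disagree on a boundary layer of width $\delta$ that contains the outcome. A third expert confines the pool to a cone whose tip lies in that layer, so the disagreement occupies volume $\delta^d$. The remaining experts place the tip in their tails, which reduces its pooled mass by a further factor $\delta^b$. Each expert is still calibrated.

These rounds produce fluctuations of size $\sqrt{T\delta}$ in the cumulative loss, but curvature of only $T\delta^{1+d+b}$. The two balance at the stated rate. A related loss of curvature drives the lower bounds of Hazan, Koren and Levy (2014) for logistic regression.

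**Conclusion and perspectives.** For fixed $d,b,\kappa$ and $m\ge b+3$, Propositions 2 and 3 determine the growth of the minimax regret up to logarithmic factors. In particular, the polylogarithmic Gaussian rate becomes polynomial as soon as $\kappa$ exceeds one. We do not determine the logarithmic factors, the optimal dependence on $m$, or the exponents for $m<b+3$, where only our upper bounds are claimed. We also leave aside the cost of computing the integrals in (1).

## A Technical appendices

### A.1 Log-concave pools

Fix a round. Calibration puts $Y$ in the interior of $S$ almost surely. Define
$$z_i(x)=\log p_i(Y+x)-\log p_i(Y).$$
Let $z_w=\sum_iw_iz_i$ on $S-Y$, and $z_w=-\infty$ elsewhere. These functions are concave and vanish at the origin. Moreover $z_i\le G$, $z_w\le bG$ and
$$\ell(w)=\log\int e^{z_w(x)}\,dx.$$
The loss is convex in $w$. It is finite because the $p_i$ are bounded and $\sum_iw_i\ge1$.

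Any concave $z$ with $z(0)=0$ satisfies
$$z(sx)\ge s\,z(x),\qquad0<s\le1.\tag{3}$$
Hence $\int e^{sz}\le s^{-d}\int e^z$. If $X$ has density proportional to $e^z$, we obtain
$$\mathbb E\,e^{-(1-s)z(X)}\le s^{-d},\qquad\mathbb E\,z(X)\ge-d.\tag{4}$$
The second inequality follows from the first by Jensen's inequality, letting $s\uparrow1$. Such estimates are classical; see Bobkov and Madiman (2011).

Apply (4) to each $p_i$, with the origin at a mode. Calibration gives $\mathbb Ee^{(1-s)G}\le ms^{-d}$. Taking $s=1/2$ and $s=1/g$ respectively yields
$$\mathbb P(G>g+y)\le T^{-2}e^{-y/2}\quad(y\ge0),\qquad\mathbb E\big[e^G\mathbf 1\{G\le g\}\big]\le e\,m\,g^d.\tag{5}$$
Write $H=bG+d$. Since $2b\le K$, the first bound implies
$$\mathbb E\big[H\mathbf 1\{G>g\}\big]\le2K/T^2,\qquad\mathbb EH\le2K.\tag{6}$$

From now on, $u\in\mathcal W$ has positive coordinates and $X$ has density $\bar p\propto e^{z_u}$. The symbol $\mathbb E_X$ integrates over $X$ only. By (4),
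$$\partial_i\ell(u)=\mathbb E_Xz_i(X)\in[-H/u_i,\ G].\tag{7}$$
For $w\in\mathcal W$, put $f=z_w-z_u$ and $L=\mathbb E_Xf(X)=\langle\nabla\ell(u),w-u\rangle$. Then
$$\Delta=\ell(w)-\ell(u)=\log\mathbb E_Xe^{f(X)},\qquad D=\Delta-L.$$

### A.2 Proof of Proposition 1

#### A.2.1 Intermediate results

**Lemma 1.1.** *We have $L\le H$. For every $s\in(0,1]$,*
$$\Delta\ge d\log s+sL-bG.\tag{8}$$

*Proof.* The first claim follows from $z_w\le bG$ and (4). By (3),
$$\int e^{z_w}=s^d\int e^{z_w(sx)}dx\ge s^d\int e^{sz_w}.$$
Dividing by $\int e^{z_u}$ and applying Jensen's inequality gives
$$\Delta\ge d\log s+\mathbb E_X[sz_w(X)-z_u(X)]=d\log s+sL-(1-s)\mathbb E_Xz_u(X).$$
Finally, $(1-s)\mathbb E_Xz_u(X)\le bG$. ∎

**Lemma 1.2.** *If $G\le g$ and $\eta\le1/(8K)$, then $e^{-\eta\Delta}-1+\eta L\le\eta F$.*

*Proof.* If $|\Delta|\le4K$, use $e^{-y}\le1-y+y^2$ for $|y|\le1/2$. The left side is then at most $\eta^2\Delta^2-\eta D$.

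If $\Delta>4K$, then $L\le K$ bounds the left side by $e^{-4\eta K}-1+\eta K\le0$.

If $\Delta=-x$ with $x>4K$, apply (8) with $s=e^{-x/(2K)}$. Since $d\le K$ and $bG\le K$,
$$-L\ge(x/2-K)e^{x/(2K)}\ge\tfrac x4e^{x/(2K)}\ge xe^{\eta x}.$$
The last step uses $x/(2K)-\eta x\ge3/2>\log4$. As $e^{\eta x}-1\le\eta xe^{\eta x}$, the left side is again nonpositive. ∎

**Lemma 1.3.** *Let $\rho$ be a probability measure on $\mathcal W$ with mean $u$. If $\eta\le1/d$, then $\eta^{-1}\log\int e^{-\eta\Delta}\rho(dw)\le2H$.*

*Proof.* Take $s=d/(d+H-L)$ in (8). Then $sL\ge-d$, so $\Delta\ge d\log s-H$. Equivalently,
$$e^{-\Delta/d}\le e^{H/d}\big(1+(H-L)/d\big).$$
Since $\int L\,d\rho=0$, we get $\int e^{-\Delta/d}d\rho\le e^{2H/d}$. This proves the claim for $\eta=1/d$, and Jensen's inequality extends it to smaller $\eta$. ∎

#### A.2.2 Proof of Proposition 1

In round $t$, take $u=w_t$ and let
$$\Phi_t=\eta^{-1}\log\int e^{-\eta(\ell_t(w)-\ell_t(w_t))}\rho_t(dw).$$
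On $\{G\le g\}$, Lemma 1.2 and $\int L\,d\rho_t=0$ give $\Phi_t\le\int F\,d\rho_t$. On the complement we use Lemma 1.3. The measure $\rho_t$ is determined by the past, so Fubini's theorem and (6) yield
$$\mathbb E\Phi_t\le\Psi(\eta)+4K/T^2.$$
The normalizing constants in (1) telescope:
$$\sum_t\ell_t(w_t)=\sum_t\Phi_t-\frac1\eta\log\int e^{-\eta\sum_t\ell_t}\,d\rho_1.$$

We bound the last term by the shrinking argument of Blum and Kalai (1999). For any $v\in\mathcal W$, the set $(1-1/T)v+\mathcal W/T$ has $\rho_1$-mass at least $T^{-m}$. By (3), each of its points $w$ satisfies
$$\ell_t(w)\le\ell_t(v)-d\log(1-1/T)+bG_t/T\le\ell_t(v)+2H_t/T.\tag{9}$$
This holds simultaneously for all $v$. The regret is therefore at most
$$\sum_t\Phi_t+\frac{m\log T}\eta+\frac2T\sum_tH_t.$$
Taking expectations and using (6) completes the proof. ∎

### A.3 Proof of Proposition 2

#### A.3.1 Intermediate results

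The first lemma bounds $F$ by a local average of $f$.

**Lemma 2.1.** *Suppose $\eta\le1/(8K)$ and $F>0$. Then*
$$\mathbb E_Xz_v(X)\ge-7K\qquad\text{for }v\in\{u,w\}.\tag{10}$$
*If $q$ is a probability density with $\bar p\ge24\eta K\,q$, and $A=\int fq$, then $F\le\eta\min(4A^2,16K^2)$.*

*Proof.* Since $F>0$, we have $G\le g$, $|\Delta|\le4K$ and $D<\eta\Delta^2\le2K$. Thus $L=\Delta-D\ge-6K$, and (4) gives (10).

The function $\psi(y)=e^{-y}-1+y$ is convex and satisfies $\psi(y)\ge y^2/(2+2|y|)$. Since $\mathbb E_Xe^{f(X)-\Delta}=1$,
$$D=\mathbb E_X\psi(\Delta-f(X))\ge24\eta K\int\psi(\Delta-f)\,q\ge24\eta K\,\psi(\Delta-A).$$
If $|A|\le|\Delta|/2$, the right side is at least
$$24\eta K\,\frac{\Delta^2/4}{2+4K}\ge\eta\Delta^2,$$
which contradicts $F>0$. Hence $|\Delta|<2|A|$, and the claim follows from $F\le\eta\Delta^2$. ∎

The pool may depend on $Y$ through the other experts. We therefore need a bound that is uniform over all directions in which the pool might lie.

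**Lemma 2.2.** *Let $p\in\mathcal L$, $Y\sim p$, $M>0$ and $0<s\le1/2$. Set*
$$\mathcal C=\{p\ge e^{-M}\|p\|_\infty\},\qquad O=\sup_{x\in\mathcal C}\log\frac{p((1-s)Y+sx)}{p(Y)}.$$
*Then $O\ge0$ and $\mathbb EO\le sd(M+d+2)$.*

*Proof.* Choosing $x$ to be a mode shows that $O\ge0$. The set $\mathcal C$ is a convex body; put its centroid at the origin. The Minkowski–Radon theorem (Bonnesen and Fenchel, 1934) then states that $-\mathcal C/d\subset\mathcal C$.

For $x\in\mathcal C$ and $y'=(1-s)y+sx$,
$$\frac1{1+sd}\,y'+\frac{sd}{1+sd}\Big(-\frac xd\Big)=\lambda y,\qquad\lambda=\frac{1-s}{1+sd}.$$
Since $p(-x/d)\ge e^{-M}p(y')$, log-concavity gives $p(y')\le e^{sdM}p(\lambda y)$. The right side does not depend on $x$. Consequently
$$\mathbb Ee^O\le e^{sdM}\int p(\lambda y)\,dy=e^{sdM}\lambda^{-d}.$$
Conclude with Jensen's inequality and $-\log\lambda\le s(d+2)$. ∎

#### A.3.2 Proof of Proposition 2

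In this subsection, $\lesssim$ hides a factor $CK^C$ with $C=C(d,b,\kappa)$. By Proposition 1, the first claim follows if we show that
$$\Psi(\eta)\lesssim m\,\eta^{1+1/a}\qquad\text{for }\eta\le1/(8K).\tag{11}$$

**Log-concave forecasts.** Let $s=(24\eta K)^{1/(d+b)}$. We may assume $s\le1/2$, since otherwise $F\le16\eta K^2$ already gives (11). By (5), the event $\{e^G>1/s\}$ contributes at most $16\eta K^2\cdot emg^d s$ to $\mathbb EF$.

Now suppose $e^G\le1/s$ and $F>0$. Let $q(x)=s^{-d}\bar p(x/s)$ be the density of $sX$. Wherever $q>0$, (3) gives
$$\bar p(x)/q(x)\ge s^de^{-(1-s)z_u(x/s)}\ge s^de^{-bG}\ge24\eta K.$$
Lemma 2.1 therefore applies, with $A=\mathbb E_Xz_w(sX)-\mathbb E_Xz_u(sX)$.

Fix $v\in\{u,w\}$. By (3) and (10),
$$\mathbb E_Xz_v(sX)\ge-7sK.$$
For an upper bound, put $\bar x=\mathbb E_XX$ and $x_i=(v_i/b)\bar x$. Jensen's inequality, (10) and $z_j\le G$ give
$$v_iz_i(\bar x)\ge v_i\mathbb E_Xz_i(X)\ge-7K-bG\ge-8K.$$
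Hence $z_i(x_i)\ge-8K$ by (3), and so $p_i(Y+x_i)\ge e^{-9K}\|p_i\|_\infty$.

Let $O_i$ be the variable of Lemma 2.2 for $p_i$, with $M=9K$. Using Jensen's inequality and (3) again,
$$v_i\mathbb E_Xz_i(sX)\le v_iz_i(s\bar x)\le b\,z_i(sx_i)\le b\,O_i.$$
Both terms of $A$ thus lie in $[-7sK,\ b\sum_iO_i]$. It follows that
$$F\le8\eta K|A|\le8\eta K\Big(7sK+b\sum_iO_i\Big).$$
Each $O_i$ depends only on $(p_i,Y)$, so calibration and Lemma 2.2 give $\mathbb EO_i\lesssim s$. Altogether $\mathbb EF\lesssim m\eta s$, which is (11) with $a=d+b$.

**Forecasts in $\mathcal S_\kappa$.** Let $\Lambda_i$ be the matrix associated with $p_i$, and let $\Lambda_v=\sum_iv_i\Lambda_i$. The quantities $\Delta,D,G$ are affine invariant, so we may assume $\Lambda_u=I$. Suppose $F>0$.

Since $I\preceq-\nabla^2z_u\preceq\kappa I$ and $z_u\le bG\le K$,
$$|\nabla z_u(0)|^2\le2\kappa K,\qquad\int e^{z_u}\le(2\pi)^{d/2}e^{bG}.$$
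For $s\le(\kappa K)^{-1/2}$, it follows that $z_u\ge-2$ on the centered ball of radius $s$. The uniform density $q$ on that ball therefore satisfies $\bar p\ge c_ds^de^{-bG}q$, where $c_d>0$ depends only on $d$.

The Cramér–Rao inequality gives $\operatorname{Cov}X\succeq(-\mathbb E_X\nabla^2z_u(X))^{-1}\succeq I/\kappa$. For $v\in\{u,w\}$, strong concavity of $z_v$ around its maximizer and (10) then imply
$$-7K\le\mathbb E_Xz_v(X)\le K-\operatorname{tr}\Lambda_v/(2\kappa).$$
So $\operatorname{tr}\Lambda_v\le16\kappa K$. The linear part of $z_v$ averages to zero on the ball, whence
$$-\tfrac12\kappa s^2\operatorname{tr}\Lambda_v\le\int z_vq\le0.$$
Consequently $|A|\le8\kappa^2Ks^2$.

Choose $s$ so that $c_ds^de^{-bG}=24\eta K$. If $s\le(\kappa K)^{-1/2}$, apply Lemma 2.1. Otherwise use $F\le16\eta K^2$. In both cases
$$F\lesssim\eta\min(1,\eta e^{bG})^{4/d}\le\eta^{1+1/a}e^G,$$
because $1/a\le4/d$ and $b\le a$. Now (5) gives (11).

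**Gaussian forecasts.** Suppose $G\le g$ and $|\Delta|\le4K$. Choose coordinates in which $p_u=\mathcal N(0,I)$ and $p_w=\mathcal N(\nu,\Lambda^{-1})$, with $\Lambda=\operatorname{diag}(\lambda_j)$. Then $|Y|^2=2\sup z_u\le2K$, and
$$2D=\sum_j(\lambda_j-1-\log\lambda_j)+\nu^\top\Lambda\nu,$$
$$\Delta=D+\tfrac12\sum_j(\lambda_j-1)(Y_j^2-1)-Y^\top\Lambda\nu.$$
If $D\le1$, the $\lambda_j$ are bounded by an absolute constant. Hence $\sum_j(\lambda_j-1)^2+|\Lambda\nu|^2=O(D)$, and Cauchy–Schwarz gives $\Delta^2=O(K^2D)$. If $D>1$, then $\Delta^2\le16K^2D$ directly. Thus $\Psi(c/K^2)=0$ for a small absolute constant $c$, and Proposition 1 concludes. ∎

### A.4 Proof of Proposition 3

Here $m,d,b,\kappa$ are fixed and $T$ is large. Constants $c,C$ may depend on these parameters, and $\lesssim,\gtrsim$ also hide powers of $\log T$. Set
$$\delta=T^{-1/(2a+1)},\qquad\epsilon=1/\log(1/\delta),$$
and consider the weights
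$$u_1=u_2=\epsilon,\qquad u_3=\delta,\qquad u_4=\dots=u_m=\frac{b-2\epsilon-\delta}{m-3}.$$
Their sum is $b$. Since $m\ge b+3$, we have $\epsilon\le u_i\le1-2\epsilon/m$ for $i\ge4$.

#### A.4.1 Intermediate result

**Lemma 3.1.** *Let $\mathcal S_1\subset\mathcal P\subset\mathcal L$. Suppose there is a calibrated law $Q$ with reports in $\mathcal P$, invariant under exchanging experts 1 and 2, such that:*

1. *on $S$, $\log(p_1/p_2)$ equals a constant plus a function $h$ with $|h|\le1$;*
2. *$\mathbb E_Qh(Y)^2\gtrsim\delta$ and $\mathbb E_Q\int h^2p_u\lesssim\delta^{1+a}$;*
3. *$\mathbb E_Q|\partial_3\ell(u)|\lesssim1$.*

*Then an IID adversary forces expected regret $\gtrsim T^{a/(2a+1)}$.*

*Proof.* We first mix in Gaussian rounds so that $u$ minimizes the expected loss. Let $\gamma=\mathbb E_Q\nabla\ell(u)$ and $M=\max(1,\|\gamma\|_\infty)$. Symmetry gives $\gamma_1=\gamma_2$. Condition 3, (6) and (7) give $M\lesssim1$.

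Partition the experts into the blocks $\{1,2\},\{3\},\dots,\{m\}$. For a block $B$, define a calibrated law $Q_B$ as follows. Draw $Y\sim\mathcal N(0,\lambda^{-1}I)$ and an independent $N\sim\mathcal N(0,I)$. The experts in $B$ report the posterior given $Y+N$, and the others report the prior. With $W=\sum_iw_i$ and $U=\sum_{i\in B}w_i$, the expected loss is
$$\frac d2\Big[\frac{\lambda W^2+U^2}{\lambda W+U}-\log(\lambda W+U)\Big]+\text{const}.$$
As $\lambda\downarrow0$, its gradient at $u$ tends to $-c_B\mathbf 1_B$, where $c_B=\frac d2(1/U-1)\ge\epsilon/m$.

On the space of vectors that are constant on blocks, consider the square linear system
$$\gamma+\sum_B\alpha_B\,\mathbb E_{Q_B}\nabla\ell(u)=-2M\mathbf 1.$$
Its limit as $\lambda\downarrow0$ is diagonal and invertible. The limiting solution is $\alpha_B=(2M+\gamma_i)/c_B\in(0,3Mm/\epsilon]$, for $i\in B$. For small enough $\lambda$, the system therefore has a solution with $0<\alpha_B\lesssim1$.

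The adversary draws every round independently from the mixture proportional to $Q+\sum_B\alpha_BQ_B$. This law is calibrated and selects $Q$ with probability $\gtrsim1$. Its expected gradient at $u$ is a negative multiple of $\mathbf 1$. Every $w\in\mathcal W$ satisfies $\sum_iw_i\le\sum_iu_i$, so convexity gives
$$\mathbb E[\ell_t(w_t)-\ell_t(u)]\ge0$$
for every learner.

It remains to improve on $u$ in hindsight. Put $h=0$ in the Gaussian rounds, and let $\xi=h(Y)-\int hp_u$. For $|\tau|<\epsilon$,
$$\ell(u)-\ell(u+\tau(e_1-e_2))=\tau h(Y)-\log\int e^{\tau h}p_u\ge\tau\xi-\tau^2\int h^2p_u.$$
The variables $\xi_t$ are IID, symmetric and bounded by $2$. Let $Z=\sum_t\xi_t$ and $\sigma^2=\mathbb EZ^2$. Condition 2 and the triangle inequality in $L^2$ give $\sigma^2\gtrsim T\delta$, so $\sigma\ge1$ for large $T$. Hence $\mathbb EZ^4\le3\sigma^4+4\sigma^2\le7\sigma^4$, and Hölder's inequality gives $\mathbb E|Z|\ge\sigma/\sqrt7$.

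Give $\tau$ the sign of $Z$. Since $\sqrt{T\delta}=T\delta^{1+a}=T^{a/(2a+1)}$, the expected regret is at least
$$\big(|\tau|(\log T)^{-C}-\tau^2(\log T)^C\big)\,T^{a/(2a+1)}$$
for some $C\ge1$. Take $|\tau|=\frac12(\log T)^{-2C}$, which is less than $\epsilon$. ∎

#### A.4.2 Proof for $\mathcal S_\kappa$

We use a hypercube of perturbations in the manner of Assouad (1983), and make two experts disagree only on the perturbation containing the outcome.

Let $\varphi$ be the standard Gaussian density, and let $\beta\ne0$ be a smooth radial function supported in the unit ball. Take $s\le1$ and centers $x_j$ such that the balls of radius $s$ around all the points $\pm x_j$ are disjoint. Let $E_j$ be the union of the two balls around $\pm x_j$. For signs $\omega_j\in\{-1,1\}$, define
$$\beta_j(x)=cs^2\Big[\beta\Big(\frac{x-x_j}s\Big)-\beta\Big(\frac{x+x_j}s\Big)\Big],\qquad p_\omega=\varphi\cdot\Big(1+\sum_j\omega_j\beta_j\Big).$$
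Each $\beta_j$ is odd, so $p_\omega$ integrates to one. The Hessian of $\log(p_\omega/\varphi)$ is $O(c)$, uniformly in $s$ and $\omega$. Since $\kappa>1$, a small enough $c$ ensures that $p_\omega\in\mathcal S_\kappa$ and $|\beta_j|\le1/4$.

Draw $\omega$ uniformly, and then $Y\sim p_\omega$. The marginal density of $Y$ is $\varphi$, and the signs are independent given $Y$. If $Y\in E_j$, form $\omega'$ by resampling $\omega_j$ from its conditional law given $Y$. If $Y$ lies in no $E_j$, set $\omega'=\omega$.

Experts 1 and 2 report $p_\omega$ and $p_{\omega'}$, and all the others report $\varphi$. The pair $(\omega,\omega')$ is exchangeable given $Y$. This law is therefore calibrated and symmetric in experts 1 and 2.

Take $h=\log(p_\omega/p_{\omega'})$. Given $Y\in E_j$, the two signs differ with probability at least $1/4$, and in that case $2|\beta_j|\le|h|\le3|\beta_j|$ everywhere. Otherwise $h=0$. Also $p_u\le C\varphi^b$. Conditions 1 and 3 follow, the latter because $Y$ and $p_u$ have bounded second moments. Moreover,
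$$\mathbb Eh(Y)^2\ge\sum_j\int\beta_j^2\varphi,\qquad\mathbb E\int h^2p_u\le C\sum_j\mathbb P(Y\in E_j)\int\beta_j^2\varphi^b.$$

We choose the centers according to the value of $a$.

- If $a=d/4$, take $s=\delta^{1/4}$ and a number of centers of order $s^{-d}$ in the unit ball. The two right sides have orders $s^4=\delta$ and $s^{4+d}=\delta^{1+a}$.
- If $a=b$, take a single center with $\varphi(x_1)=\delta$, and let $s=1/|x_1|$. Then $s$ has order $(\log T)^{-1/2}$, and $\varphi$ has order $\delta$ on $E_1$. The two right sides are $\gtrsim\delta$ and $\lesssim\delta^{1+b}$.

Condition 2 holds in both cases, and Lemma 3.1 applies. ∎

#### A.4.3 Proof for $\mathcal L$

**The reports.** Write $x=(x_1,x')\in\mathbb R\times\mathbb R^{d-1}$. For $\theta\in[0,\epsilon]$ and $\zeta\in[-1,1]^{d-1}$, define a box and a truncated cone inside it:
$$\Omega_\theta=[\theta,1]\times[-2,2]^{d-1},\qquad\Gamma_{\theta,\zeta}=\{x:\theta\le x_1\le1,\ |x'-\zeta|_\infty\le x_1-\theta\}.$$
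When $d=1$, both sets are $[\theta,1]$. Put $k_\theta(x)=(1-(x_1-\theta)/\delta)_+$. We use the log-concave densities
$$p^0_\theta\propto\mathbf 1_{\Omega_\theta},\qquad p^1_\theta\propto e^{-k_\theta}\mathbf 1_{\Omega_\theta},\qquad q_{\theta,\zeta}\propto e^{-(x_1-\theta)/\delta}\mathbf 1_{\Gamma_{\theta,\zeta}},\qquad r\propto e^{x_1/\epsilon}\mathbf 1_{\Omega_0}.$$

Let $\theta$, $\zeta$ and $j\in\{0,1\}$ be independent and uniform. Set $n_\theta=\mathbb E_\zeta q_{\theta,\zeta}$ and $n=\mathbb E_\theta n_\theta$. The normalizing constant of $q_{\theta,\zeta}$ has order $\delta^d$, and $\mathbb P_\zeta(x\in\Gamma_{\theta,\zeta})\le(x_1-\theta)^{d-1}$ on $\Omega_\theta$. Thus
$$n_\theta(x)\le\frac C\delta\Big(\frac{x_1-\theta}\delta\Big)^{d-1}e^{-(x_1-\theta)/\delta}\,\mathbf 1_{\Omega_\theta}(x).$$
It follows that $n_\theta\le C/\delta$ and, after averaging over $\theta$, that $n\le C/\epsilon$.

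On their supports, $p^j_\theta\ge c$ and $r\ge c\delta/\epsilon$. We can therefore choose $\pi=c'\delta$, with $c'>0$ a small constant, such that
$$\pi n_\theta\le p^j_\theta,\qquad\pi n\le r.$$

**The calibrated law.** Every almost everywhere continuous density is a countable mixture of uniform densities on cubes. Indeed, its lower step approximations on the dyadic grids increase to it almost everywhere, and their successive differences supply the mixture. We sample from such a density by first drawing the cube and then drawing $Y$ uniformly in it. An expert who *reports the cube* announces that uniform density, and is calibrated.

The law $Q$ has three kinds of rounds, with probabilities proportional to $\pi$, $1-\pi$ and $1-\pi$.

| Kind | Density of $Y$ | Experts 1 and 2 | Expert 3 | Experts $4,\dots,m$ |
|---|---|---|---|---|
| I | $q_{\theta,\zeta}$ | $p^j_\theta$ and $p^{1-j}_\theta$ | $q_{\theta,\zeta}$ | $r$ |
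| II | $(p^j_\theta-\pi n_\theta)/(1-\pi)$ | both $p^j_\theta$ | the cube | the cube |
| III | $(r-\pi n)/(1-\pi)$ | both the cube | the cube | $r$ |

Experts 1 and 2 are calibrated on kinds I and II together, because $\pi n_\theta+(p^j_\theta-\pi n_\theta)=p^j_\theta$. They are also calibrated on kind III. In the same way, experts $4,\dots,m$ are calibrated on kinds I and III together, and on kind II. Expert 3 is calibrated on each kind. Hence $Q$ is calibrated, and it is symmetric in experts 1 and 2.

**Verification of the conditions.** We take $h=\pm k_\theta$ in rounds of kind I and $h=0$ otherwise. This gives condition 1.

On $S-Y$ we have $|z_3|\le1/\delta$ in rounds of kind I, and $z_3=0$ otherwise. Kind I has probability of order $\delta$, so condition 3 holds.

In a round of kind I, $Y_1-\theta\le\delta/2$ with probability at least $c$, and then $|h(Y)|\ge1/2$. Thus $\mathbb E_Qh(Y)^2\ge c\delta$.

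In the same round, $p_u$ is supported on $\Gamma_{\theta,\zeta}$. Up to normalization, its logarithm there is
$$-\epsilon k_\theta(x)-(x_1-\theta)+(b-2\epsilon-\delta)\frac{x_1}\epsilon=\frac{bx_1}\epsilon+O(1).$$
The part of the cone with $x_1\ge1-\epsilon$ contributes at least $c\epsilon\delta^{-b}$ to the normalizing constant. Within the cone, $h$ vanishes outside the tip $\{x_1\le\theta+\delta\}$. This tip has volume at most $C\delta^d$, and $x_1/\epsilon\le2$ on it. Therefore
$$\int h^2p_u\le C\delta^{d+b}/\epsilon.$$
Multiplying by the probability of kind I gives $\mathbb E_Q\int h^2p_u\lesssim\delta^{1+d+b}$. Condition 2 holds with $a=d+b$, and Lemma 3.1 completes the proof of Proposition 3. ∎

### A.5 Discussion on zero weights

We restricted the pool to $S$ even when some weights vanish. One could instead set $0^0=1$, so that an expert with zero weight is ignored entirely. This enlarges the normalizing integral, so it can only increase the loss. It changes nothing when all weights are positive.

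The upper bounds are unaffected, because algorithm (1) always plays positive weights and the comparator's loss can only increase. The lower bounds are unaffected, because the comparators $u+\tau(e_1-e_2)$ are positive and the learner's loss can only increase. All three propositions thus hold under either convention.
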